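\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}

\title[On the global topology of generalized Nash equilibria]{On the global topology \\ of generalized Nash equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider generalized Nash equilibrium problems with $N\geq 2$ players, $m\geq 1$ shared inequality constraints and compact strategy sets of arbitrary dimensions. We determine all homotopy types which the set of Nash equilibria can keep under all small $C^2$-perturbations of the game. They are exactly those of the compact stably parallelizable manifolds of dimension $d=(N-1)m$, with or without boundary. For convex games with a Slater point, exactly the manifolds with nonempty boundary remain. Rosen's condition for uniqueness of the normalized Nash equilibrium does not shorten this list, and neither does separability of the shared constraints. Both together leave exactly the nonempty compact $d$-dimensional submanifolds of $\R^d$. Every listed manifold is realized up to homeomorphism. Among the convex games with definite Hessians, the homeomorphism type of the equilibrium set is generically locally constant, so that the classification describes typical games. If $m$ is not prescribed, every compact connected polyhedron is a component of the equilibrium set of a stable convex two-player game.
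\end{abstract}

\maketitle

\section{Introduction}

In a generalized Nash equilibrium problem (GNEP) with shared constraints, $N$ players minimize their own objective functions subject to $m$ common inequalities, see the survey \cite{facchinei:2010}. The equilibria of such a game usually come in continua. Rosen \cite{rosen:1965} singled out the normalized Nash equilibria and proved their uniqueness under a monotonicity condition. Shikhman \cite{shikhman:2022} showed that, for fixed weights, they are generically nondegenerate and locally unique, even without convexity. His explanation is a count of equations. By a theorem of Dorsch, Jongen and Shikhman \cite{dorsch:2013}, the Fritz-John points with their multipliers generically form, locally and for a given set of active shared constraints, a Lipschitz manifold. Each active shared constraint contributes $N-1$ to its dimension, and normalization supplies just as many equations. Local perturbation theory is developed further in \cite{tang:2026}. Parametrizations of all equilibria are given in \cite{nabetani:2011} and used for equilibrium selection in \cite{hall:2026}. These works do not say which shapes the equilibrium set of a typical game can have. For finite games without shared constraints there are the universality theorems of Datta \cite{datta:2003} and of Balkenborg and Vermeulen \cite{balkenborg:2014}. However, the continua constructed there can be destroyed by small perturbations, since generic finite games have finitely many equilibria \cite{harsanyi:1973}.

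The purpose of this paper is to classify the shapes which survive perturbations. We fix $N\geq 2$ and $m\geq 1$ and put $d=(N-1)m$. The strategy sets are compact, while their dimensions and the numbers of individual constraints are free. Our main result, Theorem \ref{thm:main}, lists the homotopy types of equilibrium sets which persist under all small $C^2$-perturbations. In the nonconvex setting they are exactly those of the compact stably parallelizable $d$-manifolds. For convex games with a Slater point the manifold must have nonempty boundary, and nothing else is required. This remains so under Rosen's uniqueness condition, and also for separable shared constraints. If both are imposed, exactly the nonempty compact $d$-dimensional submanifolds of $\R^d$ remain. Among the convex games with definite Hessians, persistence is a generic property, see Theorem \ref{thm:generic}. Thus, the dimension formula of \cite{dorsch:2013} is accompanied by global obstructions, and we identify all of them at the level of homotopy. To our knowledge, neither the obstructions nor the realization results were known. The classification links GNEPs to the immersion problem of differential topology: for $2d\geq 3k+3$, the homotopy type of a closed connected $k$-manifold persists in some game if and only if the manifold immerses in $\R^d$, see Corollary \ref{cor:immersion}. With one shared constraint, the projective plane needs exactly four players, and exactly five in convex games with Rosen's condition and separability, see Example \ref{ex:projective}. We stress that the obstructions concern the homotopy type, and that the equilibrium set itself need not be a manifold. In fact, if $m$ is not prescribed, the components of stable convex games are, up to homeomorphism, precisely the compact connected polyhedra, see Theorem \ref{thm:components}. The mechanism behind this is the stable degeneracy of the players' individual problems observed in \cite{shikhman:2022}.

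Section \ref{sec:stable} introduces stable equilibrium sets and collects preliminaries. The obstructions and the genericity of stability are derived in Section \ref{sec:structure}. In Section \ref{sec:real} we construct games with prescribed equilibrium sets. Section \ref{sec:class} contains the classification and its consequences.

We write $D$ for derivatives, $\nabla$ for gradients and $|\cdot|$ for the Euclidean norm. Manifolds are smooth unless stated otherwise. They may have boundary, and may be disconnected or empty. A closed manifold is compact and has no boundary. A manifold is stably parallelizable if the sum of its tangent bundle and some trivial bundle is trivial. A compact polyhedron is a space homeomorphic to a finite simplicial complex. For $a=(a^\nu_j)\in\R^{N\times m}$ we denote the rows by $a^\nu$ and the columns by $a_j$.

\section{Stable equilibrium sets}
\label{sec:stable}

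Throughout, $N\geq 2$, $m\geq 1$ and $d=(N-1)m$. Player $\nu\in\{1,\ldots,N\}$ controls $x^\nu\in\R^{n_\nu}$. Given the variables $x^{-\nu}$ of the others, this player faces the problem
\[
\begin{array}{rl}
P_\nu(x^{-\nu}):\quad \displaystyle\min_{x^\nu} f^\nu(x^\nu,x^{-\nu}) \quad\mbox{s.t.} & g^\nu_j(x^\nu)\geq 0,\ j\in\mathcal{J}^\nu,\\
& G_j(x^\nu,x^{-\nu})\geq 0,\ j=1,\ldots,m.
\end{array}
\]
The sets $\mathcal{J}^\nu$ are finite and all functions are of class $C^2$. The individual constraints $g^\nu_j$ define the strategy set $X^\nu$. The feasible set is $X=\{x\in\prod_\nu X^\nu \mid G(x)\geq 0\}$. We call $\Gamma=(f,g,G)$ a game, and \emph{we always assume that the sets $X^\nu$ are compact}. The set of Nash equilibria is
\[
E(\Gamma)=\left\{x\in X \mid x^\nu \mbox{ solves } P_\nu(x^{-\nu}) \mbox{ globally for all } \nu\right\}.
\]

As in \cite{shikhman:2022}, the games with given $n_\nu$ and $\mathcal{J}^\nu$ carry the strong topology $C^2_s$, see \cite{hirsch:1976}. Compactness allows us to replace it by a norm. Choose interiors of convex polytopes $B^\nu\supset X^\nu$ and put $B=\prod_\nu B^\nu$. All games in a $C^2_s$-neighborhood of $\Gamma$ have their strategy sets in the $B^\nu$, so that only the restrictions of their data to $\overline{B}$ matter. Conversely, a perturbation which is $C^2$-small on a fixed neighborhood of $\overline B$ becomes $C^2_s$-small after multiplication by a fixed cutoff function. For $g^\nu_j$ we take a cutoff which depends on $x^\nu$ only. Such cutoffs will be used tacitly. Convergence $\Gamma_l\to\Gamma$ means $C^2$-convergence on $\overline B$ of games with strategy sets in the $B^\nu$.

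\begin{definition}[Stability]
\label{def:stable}
A game $\Gamma$ is called stable if $E(\widetilde\Gamma)$ is homeomorphic to $E(\Gamma)$ for all $\widetilde\Gamma$ in some $C^2_s$-neighborhood of $\Gamma$. It is called homotopy stable if the same holds with homotopy equivalence in place of homeomorphism.
\end{definition}

All defining functions are perturbed here, and the perturbations need not preserve convexity. Without stability there would be nothing to classify, as an imitation game in the spirit of \cite{mclennan:2010} shows.

\begin{example}[Arbitrary equilibrium sets]
Let $S\subset\R^k$ be compact with $0\in S$, and let $\varrho:\R^k\to[0,1]$ be smooth with zero set $S$. Two players choose $z$ and $z'$ from a ball around the origin which contains $S$. Put
\[
f^1=\left|z-(1-\varrho(z'))z'\right|^2,\quad f^2=|z'-z|^2,\quad G_1\equiv 1.
\]
The equilibria are given by $z'=z$ and $\varrho(z)z=0$. They form a copy of $S$. \qed
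\end{example}

We shall use the following assumptions, for some choice of $B$:
\begin{itemize}
\item[(C1)] on $B$, each $f^\nu$ is convex in $x^\nu$;
\item[(C2)] on $B$, all $g^\nu_j$ and $G_j$ are concave;
\item[(C3)] for some weights $r>0$, the map $\mathcal{G}(x)=(r^\nu\nabla_{x^\nu}f^\nu(x))_\nu$ has a positive definite Jacobian at every $x\in X$;
\item[(C4)] on $B$, the shared constraints are separable: $G(x)=\sum_\nu G^\nu(x^\nu)$.
\end{itemize}
A game is called \emph{convex} if it satisfies (C1), (C2) and has a Slater point, i.e. a point at which all constraints are positive. A convex game is called \emph{strongly convex} if on $\overline B$ the Hessians $D^2_{x^\nu}f^\nu$ are positive definite and the Hessians $D^2g^\nu_j$, $D^2G_j$ are negative definite. The strongly convex games form an open set. Every convex game lies in its closure: add $\delta|x^\nu|^2$ to $f^\nu$, subtract it from $g^\nu_j$, and subtract $\delta|x|^2$ from $G_j$.

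A point $x\in X$ is a Fritz-John point if for every $\nu$ there are nonnegative multipliers $\alpha^\nu,\lambda^\nu_j,\Lambda^\nu_j$ with
\begin{equation}
\label{eq:fj1}
\alpha^\nu\nabla_{x^\nu}f^\nu(x)-\sum_{j\in\mathcal{J}^\nu}\lambda^\nu_j\nabla g^\nu_j(x^\nu)-\sum_{j=1}^m\Lambda^\nu_j\nabla_{x^\nu}G_j(x)=0,
\end{equation}
\begin{equation}
\label{eq:fj2}
\lambda^\nu_jg^\nu_j(x^\nu)=0,\quad \Lambda^\nu_jG_j(x)=0,\quad \alpha^\nu+\sum_{j\in\mathcal{J}^\nu}\lambda^\nu_j+\sum_{j=1}^m\Lambda^\nu_j=1.
\end{equation}
The set $F(\Gamma)$ of Fritz-John points is compact and contains $E(\Gamma)$. If the last equation in (\ref{eq:fj2}) is replaced by $\alpha^\nu=1$, we speak of Karush-Kuhn-Tucker (KKT) multipliers. A Nash equilibrium is \emph{normalized} with weights $r>0$ if it has KKT multipliers with $r^1\Lambda^1_j=\ldots=r^N\Lambda^N_j$ for all $j$.

\begin{theorem}[Normalized Nash equilibria, \cite{rosen:1965}]
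\label{thm:rosen}
A convex game has a normalized Nash equilibrium for any weights $r>0$. It is unique if (C3) holds for these weights.
\end{theorem}

\begin{lemma}[Fritz-John points of strongly convex games]
\label{lem:fj}
If $\Gamma$ is strongly convex, then $E(\Gamma)=F(\Gamma)$.
\end{lemma}

\proof
Let $x\in F(\Gamma)$. For fixed $x^{-\nu}$, the function $L=\alpha^\nu f^\nu-\sum_j\lambda^\nu_jg^\nu_j-\sum_j\Lambda^\nu_jG_j$ is strictly convex on $B^\nu$, and $x^\nu$ is its critical point. Any other feasible point $y$ of $P_\nu(x^{-\nu})$ therefore satisfies
\[
\alpha^\nu f^\nu(y,x^{-\nu})\geq L(y)>L(x^\nu)=\alpha^\nu f^\nu(x).
\]
If such a point exists at all, then $\alpha^\nu>0$ and $f^\nu(y,x^{-\nu})>f^\nu(x)$. \qed

\medskip

Finally, we recall three facts about semialgebraic sets.
\begin{itemize}
\item[(A1)] Every semialgebraic set has a compact semialgebraic deformation retract. A compact semialgebraic set $S$ is a polyhedron. If $\rho\geq 0$ is continuous and semialgebraic on $S$, then $\{\rho=0\}$ is a deformation retract of $\{\rho\leq\delta\}$ for small $\delta>0$. These are consequences of the triangulation of sets and functions, see \cite{bochnak:1998,coste:2000,durfee:1983}.
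\item[(A2)] A continuous surjection between compact polyhedra, whose fibers are contractible compact polyhedra, is a homotopy equivalence \cite{smale:1957}.
\item[(A3)] Let $\mathcal{S}\subset\R^n\times\R^p$ be compact and semialgebraic, with fibers $\mathcal{S}_v\subset\R^n$. For every $v_0$ in an open and dense subset of $\R^p$ there are a closed ball $V$ around $v_0$ and a Lipschitz map $\theta:\mathcal{S}_{v_0}\times V\to\R^n$, such that $\theta(\cdot,v)$ is a homeomorphism onto $\mathcal{S}_v$ for all $v\in V$. This is the generic Lipschitz triviality from \cite{parusinski:1994}.
\end{itemize}

\section{Global structure}
\label{sec:structure}

The local manifolds of \cite{dorsch:2013} have different dimensions for different active sets. The main step of this section is to place all of them into a single $d$-manifold with trivial normal bundle. We shall then thicken the equilibrium set inside this manifold, as in \cite{durfee:1983}. Put
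\[
\pi(t)=\max\{t,0\}^{d+2},\qquad U=\Big\{u\in\R^{N\times m} \,\Big|\, \sum_\nu u^\nu=0\Big\}.
\]
The function $\pi$ is semialgebraic and of class $C^{d+1}$, and $\dim U=d$.

\begin{lemma}[Thickening]
\label{lem:thick}
Let $Z$ be a $d$-dimensional semialgebraic $C^{d+1}$-submanifold of a Euclidean space, without boundary. Every compact semialgebraic set $S\subset Z$ is a deformation retract of a compact $d$-dimensional $C^{d+1}$-submanifold $W\subset Z$.
\end{lemma}

\proof
By Theorem 2.7.2 in \cite{bochnak:1998} we may write $S=\bigcup_i\bigcap_j\{p_{ij}\geq 0\}$ with finitely many polynomials. The function $\rho=\prod_i\sum_j\pi(-p_{ij})$ is nonnegative, semialgebraic, of class $C^{d+1}$, and has zero set $S$. Let $S'$ be a compact semialgebraic neighborhood of $S$ in $Z$. For a small regular value $\delta>0$ of $\rho|_Z$, the set $W=S'\cap\{\rho\leq\delta\}$ lies in the interior of $S'$ and is a compact submanifold. Now apply (A1). \qed

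\medskip

Such a manifold $W$ has a compatible smooth structure. If $Z=\R^d$, it can be replaced by a diffeomorphic smooth submanifold of $\R^d$, see \cite{hirsch:1976}.

\begin{theorem}[Stably parallelizable model]
\label{thm:model}
Every neighborhood of a game $\Gamma$ contains a game whose equilibrium set is homotopy equivalent to a compact stably parallelizable $d$-manifold $W$. If $\Gamma$ is convex, we can achieve $\partial W\neq\emptyset$.
\end{theorem}

\proof
If $\Gamma$ is convex, we first make it strongly convex. By the Weierstrass theorem we may further assume that the data are polynomials on $\overline B$. Let $\Gamma_v$ be obtained by adding an affine function of $x$ to each $f^\nu$ and each $G_j$, and an affine function of $x^\nu$ to each $g^\nu_j$. The small vector $v\in\R^p$ collects their coefficients.

\emph{Step 1: the ambient manifold.} We use variables $\omega=(x,t,u)$. Here $x\in B$, $u\in U$, and $t$ has a real component $t^\nu_j$ for each individual constraint and $t_j$ for each shared constraint. Modifying Kojima's substitution \cite{kojima:1980}, we set
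\[
\lambda^\nu_j=\pi(t^\nu_j),\qquad \Lambda^\nu_j=\pi(t_j)+u^\nu_j,\qquad \alpha^\nu=1-\sum_{j\in\mathcal{J}^\nu}\lambda^\nu_j-\sum_{j=1}^m\Lambda^\nu_j .
\]
Note that $\Lambda^\nu_j$ and $\alpha^\nu$ may be negative. For the game $\Gamma_v$, let $\mathcal{F}_v(\omega)$ consist of the left-hand sides of (\ref{eq:fj1}) for all $\nu$, together with all the functions
\begin{equation}
\label{eq:slack}
g^\nu_j(x^\nu)-\pi(-t^\nu_j),\qquad G_j(x)-\pi(-t_j).
\end{equation}
This map is semialgebraic and of class $C^{d+1}$. The number of components of $\omega$ exceeds the number of its components by $d$.

The derivative of $\mathcal{F}_v(\omega)$ with respect to $v$ is onto at every point. Indeed, the values and gradients of the added affine functions at $x$ can be prescribed independently. The values control the components (\ref{eq:slack}). For each $\nu$, some multiplier of player $\nu$ is nonzero, since their sum is one. The $x^\nu$-gradient of the corresponding function controls the $\nu$-th block of (\ref{eq:fj1}) and affects nothing else.

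The functions $\Lambda^1_1$ and $\alpha^2$ do not depend on $v$. Their derivatives with respect to $u$ do not vanish, because $N\geq 2$. By the parametric transversality theorem \cite{hirsch:1976}, for almost all $v$ zero is a regular value of each of the maps
\begin{equation}
\label{eq:regular}
\mathcal{F}_v,\qquad (\mathcal{F}_v,\Lambda^1_1),\qquad (\mathcal{F}_v,\alpha^2).
\end{equation}
Fix such a $v$. Then $Z=\mathcal{F}_v^{-1}(0)$ is a $d$-manifold without boundary. Its normal bundle is trivial, so it is stably parallelizable.

\emph{Step 2: lifting the equilibria.} Let $\widehat F$ be the subset of $Z$ where all $\alpha^\nu$ and $\Lambda^\nu_j$ are nonnegative. On $\widehat F$ the point $x$ is feasible and (\ref{eq:fj1}), (\ref{eq:fj2}) hold. Indeed, $G_j(x)>0$ implies $\sum_\nu\Lambda^\nu_j=N\pi(t_j)=0$, and hence $\Lambda^\nu_j=0$ for all $\nu$. The individual constraints are treated likewise. Conversely, a Fritz-John point with multipliers determines a unique point of $\widehat F$, continuously, through
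\[
\pi(t^\nu_j)-\pi(-t^\nu_j)=\lambda^\nu_j-g^\nu_j(x^\nu),\qquad
\pi(t_j)-\pi(-t_j)=\frac1N\sum_\nu\Lambda^\nu_j-G_j(x).
\]
Thus $\widehat F$ is compact and projects onto $F(\Gamma_v)$. The fiber over $x$ is homeomorphic to the set of multipliers of $x$, which is a nonempty convex polytope.

By the Tarski-Seidenberg theorem, $E(\Gamma_v)$ is semialgebraic. Let $E_0$ be a compact semialgebraic deformation retract of it, and let $\widehat E\subset\widehat F$ be the preimage of $E_0$. By (A2), $\widehat E$ is homotopy equivalent to $E(\Gamma_v)$. Lemma \ref{lem:thick} applied to $\widehat E\subset Z$ yields the required manifold $W$.

\emph{Step 3: the boundary.} Let $\Gamma_v$ be strongly convex. By Lemma \ref{lem:fj} we may take $\widehat E=\widehat F$. Suppose that $\partial W=\emptyset$. A deformation retract of a closed manifold is the whole manifold, since it carries the top homology modulo $2$. Hence $\widehat F=W$ is open in $Z$.

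Theorem \ref{thm:rosen} with $r=(l,1,\ldots,1)$ gives, after rescaling the multipliers, a point of $\widehat F$ with
\[
l\,\Lambda^1_1\alpha^2=\Lambda^2_1\alpha^1\leq 1.
\]
Letting $l\to\infty$, we find a point of $\widehat F$ at which $\Lambda^1_1$ or $\alpha^2$ vanishes. By (\ref{eq:regular}), this function has a nonzero differential along $Z$ there. It thus takes negative values at nearby points of $Z$. So $\widehat F$ is not open in $Z$, a contradiction. \qed

\medskip

Theorem \ref{thm:model} restricts the equilibrium sets of all homotopy stable games. In the convex setting, stability is the typical case.

\begin{theorem}[Genericity of stability]
\label{thm:generic}
The stable games are $C^2_s$-open and -dense in the set of strongly convex games. The equilibrium set of every stable convex game is a compact polyhedron.
\end{theorem}

\proof
Openness holds by definition. For density, we use the family $\Gamma_v$ of strongly convex polynomial games from the previous proof. For small $\varepsilon>0$ the set
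\[
\mathcal{S}=\{(x,v)\mid |v|\leq\varepsilon,\ x\in F(\Gamma_v)\}
\]
is compact and semialgebraic. Choose an arbitrarily small $v_0$, together with $V$ and $\theta$, according to (A3). We claim that $\Gamma_{v_0}$ is stable.

Let $\widetilde\Gamma$ be close to $\Gamma_{v_0}$. For $x\in B$, let $w(x)$ be the parameter for which the data of $\Gamma_{w(x)}$ and $\widetilde\Gamma$ have the same values and gradients at $x$. Then $w(x)-v_0$ consists of the coefficients of the first-order Taylor polynomials of $\widetilde\Gamma-\Gamma_{v_0}$ at $x$. Hence $w-v_0$ is $C^1$-small on the convex set $B$. The Fritz-John conditions involve only values and gradients, so
\[
F(\widetilde\Gamma)=\{x\in B\mid x\in F(\Gamma_{w(x)})\}.
\]
For $y\in F(\Gamma_{v_0})$, the map $v\mapsto w(\theta(y,v))$ is a contraction of $V$, uniformly in $y$. Its fixed point $v(y)$ depends continuously on $y$. The map $y\mapsto\theta(y,v(y))$ takes values in $F(\widetilde\Gamma)$. It is bijective, since $x\in F(\widetilde\Gamma)$ has the unique preimage $\theta(\cdot,w(x))^{-1}(x)$. By compactness it is a homeomorphism, and Lemma \ref{lem:fj} proves the claim.

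Finally, a stable convex game has the same equilibrium set, up to homeomorphism, as a nearby strongly convex polynomial game. The latter set is compact and semialgebraic. \qed

\medskip

Under (C3) and (C4) the ambient manifold can be taken to be $\R^d$. The argument is the resource-directed parametrization of Nabetani, Tseng and Fukushima \cite{nabetani:2011}.

\begin{theorem}[Euclidean model]
\label{thm:euclid}
Every neighborhood of a convex game with (C3) and (C4) contains a game whose equilibrium set is homotopy equivalent to a nonempty compact $d$-dimensional submanifold of $\R^d$.
\end{theorem}

\proof
We pass to a nearby strongly convex game $\Gamma$ with polynomial data, approximating each summand $G^\nu$ separately. Then (C3) and (C4) still hold, and $E(\Gamma)$ is nonempty, compact and semialgebraic. Define the polynomial map
\[
\iota:E(\Gamma)\to U,\qquad \iota(x)^\nu=G^\nu(x^\nu)-\frac1N G(x).
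\]
For $u\in U$, let $Y(u)$ be the product of the convex sets $\{y^\nu\in X^\nu\mid G^\nu(y^\nu)\geq u^\nu\}$. It is contained in $X$. An equilibrium $x$ with $\iota(x)=u$ lies in $Y(u)$, and all unilateral deviations within $Y(u)$ are feasible. Hence $\mathcal{G}(x)\cdot(y-x)\geq 0$ for all $y\in Y(u)$. If $\iota(x)=\iota(y)$, we obtain $(\mathcal{G}(x)-\mathcal{G}(y))\cdot(x-y)\leq 0$. Since $X$ is convex, (C3) gives $x=y$. So $E(\Gamma)$ is homeomorphic to a compact semialgebraic subset of $U$, and Lemma \ref{lem:thick} applies. \qed

\section{Realization}
\label{sec:real}

We now show that there are no further obstructions. A system $H=0$, $K\geq 0$ satisfies the Mangasarian-Fromovitz constraint qualification (MFCQ) at a solution if $DH$ is onto there, and some $\xi\in\ker DH$ has $DK_i\xi>0$ for all active $i$. We need a local form of the stability theorem of Guddat, Jongen and R\"uckmann, and recall its proof.

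\begin{lemma}[Stability of solution sets, cf. \cite{guddat:1986}]
\label{lem:gjr}
Let $H$ and $K$ be smooth near the closure of a bounded open set $\Omega$. Suppose that the set $S$ of solutions of $H=0$, $K\geq 0$ in $\overline\Omega$ lies in $\Omega$, and that MFCQ holds on $S$. Then the solution set in $\Omega$ of every sufficiently $C^1$-close system is homeomorphic to $S$ and satisfies MFCQ.
\end{lemma}

\proof
The perturbed solutions are close to $S$, and MFCQ is an open condition. Near $S$, the zero set of the perturbed $H$ is a $C^1$-small graph over the manifold $\{H=0\}$ in a tubular neighborhood. So we may work on this manifold and perturb $K$ only. MFCQ and a partition of unity give a smooth vector field near $\partial S$, along which $\min_iK_i$ and its perturbation increase at a uniform positive rate. Each short trajectory through $\partial S$ thus enters each of the two sets at exactly one point, which depends continuously on the trajectory. Stretching along the trajectories gives the homeomorphism. \qed

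\medskip

In our games all shared constraints will be active at equilibria, and all individual constraints inactive. The KKT conditions then read
\begin{equation}
\label{eq:kkt}
\nabla_{x^\nu}f^\nu(x)=\sum_{j=1}^m\Lambda^\nu_j\nabla_{x^\nu}G_j(x)\ \mbox{ for all }\nu,\qquad G(x)=0,\qquad\Lambda\geq 0.
\end{equation}

\begin{lemma}[Stability criterion]
\label{lem:crit}
Let $\Gamma$ be a game with smooth data and (C2), such that $P_\nu(x^{-\nu})$ has a Slater point for all $x\in X$ and all $\nu$. Suppose that at every $x\in E(\Gamma)$:
\begin{itemize}
\item[(S1)] $x^\nu$ is the only solution of $P_\nu(x^{-\nu})$ and $D^2_{x^\nu}f^\nu(x)$ is positive definite, for all $\nu$;
\item[(S2)] no individual constraint is active, each $D_{x^\nu}G(x)$ has rank $m$, and the KKT multipliers satisfy $\sum_\nu\Lambda^\nu_j>0$ for all $j$;
\item[(S3)] the system (\ref{eq:kkt}) in the variables $(x,\Lambda)$ satisfies MFCQ.
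\end{itemize}
Then $\Gamma$ is stable.
\end{lemma}

\proof
Let $\Gamma_l\to\Gamma$ and $x_l\to x\in X$. Let $y_l$ be a best response of player $\nu$ to $x_l^{-\nu}$ in $\Gamma_l$. By (C2), the Slater points are dense in the feasible set of $P_\nu(x^{-\nu})$. Each of them is feasible for the perturbed problems if $l$ is large. Hence all cluster points of $y_l$ solve $P_\nu(x^{-\nu})$.

It follows that $E(\Gamma)$ is compact and that the equilibria of nearby games are close to it. By (S2), the set $S$ of equilibria of $\Gamma$ with their multipliers is compact. Moreover, the equilibria of nearby games have unique multipliers, and with them they solve the perturbed system (\ref{eq:kkt}) close to $S$.

Conversely, let $(x_l,\Lambda_l)$ solve (\ref{eq:kkt}) for $\Gamma_l$ and converge to $(x,\Lambda)\in S$. Then $x_l$ is feasible for large $l$. By (S1), the best responses $y_l$ converge to $x^\nu$. By (S1) and (C2), the perturbed Lagrange function of player $\nu$ is strictly convex on a fixed ball around $x^\nu$. The argument of Lemma \ref{lem:fj} gives $y_l=x^\nu_l$ for large $l$.

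So there is a neighborhood $\Omega$ of $S$ such that, for all games near $\Gamma$, the equilibria correspond bijectively to the solutions of (\ref{eq:kkt}) in $\overline\Omega$. Lemma \ref{lem:gjr} concludes the proof. \qed

\medskip

Our starting point is the game in which player $\nu$ minimizes $\frac12|a^\nu|^2$ subject to $\sum_\nu a^\nu_j\geq 2$ for all $j$. Its multipliers are $\Lambda=a$, and its equilibrium set is the $d$-dimensional product of simplices
\[
\Delta=\Big\{a\in\R^{N\times m}\,\Big|\, a\geq 0,\ \sum_\nu a^\nu_j=2,\ j=1,\ldots,m\Big\}.
\]
We graft a given manifold onto $\Delta$ near one boundary point. The tool is Pontryagin's description of framed manifolds by equations, combined with obstruction theory. In dimension zero, a similar extension argument was used by Mas-Colell \cite{mascolell:1977} to prescribe equilibrium prices.

\begin{lemma}[Equations for a manifold]
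\label{lem:eq}
Let $W$ be a compact stably parallelizable $d$-manifold. Let $a^*$ lie in the relative interior of a facet of $\Delta$, and let $O\subset\R^{N\times m}$ be a neighborhood of $a^*$. For large $k$ there is a smooth map $e:\R^k\times\R^{N\times m}\to\R^k$ with compact support in $\R^k\times O$, such that the system
\begin{equation}
\label{eq:h}
h(z,a):=z+e(z,a)=0,\qquad a\in\Delta,
\end{equation}
satisfies MFCQ at all solutions, and the following holds. If $\partial W\neq\emptyset$, the solution set is homeomorphic to $W$. If $\partial W=\emptyset$, it is the union of $\{0\}\times\Delta$ and a copy of $W$ contained in $\{z\neq 0\}$.
\end{lemma}

\proof
Near $a^*$, the polytope $\Delta$ is a half-space $\mathbb{H}\subset\R^d$ with $a^*$ as the origin. If $\partial W\neq\emptyset$, let $W^*$ be $W$ with one boundary point removed. Inversion in a boundary chart identifies the end of $W^*$ with the complement of a half-ball in $\mathbb{H}$. If $\partial W=\emptyset$, let $W^*$ be the disjoint union of $W$ and $\mathbb{H}$.

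Put $Y=\R^k\times\mathbb{H}$, with $k\geq d+2$ large. By Whitney's theorem we can embed $W^*$ properly into $Y$, transversally to $\partial Y$, with $W^*\cap\partial Y=\partial W^*$, and by $a\mapsto(0,a)$ on the end. In the closed case we embed $\mathbb{H}$ as $\{0\}\times\mathbb{H}$ and place $W$ in $\{z\neq 0\}$. Choose an open half-ball $Q\subset Y$ around the origin such that $W^*$ agrees with $\{0\}\times\mathbb{H}$ outside a compact subset of $Q$.

The normal bundle of $W^*$ is stably trivial and has rank $k>d$, so it is trivial. Since the end is contractible, there is a trivialization which is given by the coordinates $z$ there. Let $T$ be the union of $Y\setminus Q$ and a thin closed tubular neighborhood of $W^*$. The trivialization defines a smooth map $h:T\to\R^k$ with regular zero set $W^*$ and with $h=z$ near $Y\setminus Q$.

We extend $h$ to $Y$ without new zeros. The obstructions to this, see Section 4.3 in \cite{hatcher:2002}, lie in the groups
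\[
H^{i+1}\big(Y\setminus W^*,T\setminus W^*;\pi_i(S^{k-1})\big)\cong H^{i+1}\big(Y,T;\pi_i(S^{k-1})\big)\cong\widetilde H^{i}\big(T;\pi_i(S^{k-1})\big).
\]
Here we used excision and the contractibility of $Y$. For $i\leq d$ the coefficients vanish. Both $Y\setminus Q$ and its intersection with $W^*$ are contractible. Hence $T$ is homotopy equivalent to $W^*$, and the groups vanish for $i>d$ as well. So the extension exists, and we may smooth it without changes near $W^*\cup(Y\setminus Q)$.

Finally, we shrink the variable $a$ so that the support of $e=h-z$ lies over a small half-ball in $O\cap\Delta$. We extend $e$ smoothly with compact support in $\R^k\times O$. Over this half-ball, MFCQ follows from the transversality of $W^*$ to $\partial Y$. Elsewhere (\ref{eq:h}) reads $z=0$, $a\in\Delta$. If $\partial W\neq\emptyset$, the solution set is the boundary connected sum of $W$ and the convex cell $\Delta$, which is homeomorphic to $W$. The closed case is clear from the construction. \qed

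\begin{theorem}[Realization by convex games]
\label{thm:convex}
Let $W$ be a compact stably parallelizable $d$-manifold with $\partial W\neq\emptyset$. Then $W$ is homeomorphic to the equilibrium set of
\begin{itemize}
\item[(a)] a stable convex game with affine shared constraints, and of
\item[(b)] a stable convex game with (C3).
\end{itemize}
\end{theorem}

\proof
\emph{Step 1: the games.} For $a^2_1>-1$ put
\[
c(a)=\frac{1-a^2_1}{1+a^2_1},\qquad \beta^*(a)=-a^1_1-(1+a^1_1)c(a)=\frac{a^2_1-2a^1_1-1}{1+a^2_1}.
\]
Upper indices refer to players. At the vertices of $\Delta$ with $a^2_1=2$ we have $c<0<\beta^*$. Hence we can choose $a^*$ and a bounded $O$ as in Lemma \ref{lem:eq} with $c<0<\beta^*$ on $\overline O$. Let $e$ and $h$ be given by that lemma, and let $e$ vanish for $|z|\geq R-1$. By a partition of unity, choose a smooth function $\beta>0$ on $\R^{N\times m}$ with $\beta=\beta^*$ on $O$ and $\beta\geq\beta^*$ on $\Delta$.

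Every player $\nu$ chooses $a^\nu\in[-1,N+2]^m$. In addition, player $1$ chooses $z\in\R^k$ with $|z|^2\leq R^2$, and player $2$ chooses $z'\in\R^k$ with $|z'|^2\leq 4R^2$. For $\tau>0$ we set
\[
f^\nu=\frac12|a^\nu|^2+\tau\psi^\nu,\qquad G_1=\sum_\nu a^\nu_1-2-\tau q,\qquad G_j=\sum_\nu a^\nu_j-2,\quad j\geq 2.
\]
Here $\psi^2=\frac12|z'|^2-z\cdot z'$ and $\psi^\nu=0$ for $\nu\geq 3$. The remaining functions are
\[
\begin{array}{lll}
\mbox{(a)} & q=0, & \psi^1=\frac12|z|^2+z\cdot e(z',a),\\[4pt]
\mbox{(b)} & q=\frac12|z+z'|^2, & \psi^1=\frac12(\beta(a)+\eta)|z|^2+z\cdot z'+\eta\, z\cdot e\big(z'/c(a),a\big).
\end{array}
\]
In (b), $\eta>0$ is a small constant, and the last term is read as zero for $a\notin O$.

Clearly, (C2) holds. For $r=(1,\ldots,1)$, the Jacobian of $\mathcal{G}$ with respect to $a$ and $(z,z')$ has on $\overline B$ the form
\[
\begin{pmatrix} I+O(\tau) & O(\tau)\\ O(\tau) & \tau C\end{pmatrix},
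\quad\mbox{where in case (b)}\quad
C=\begin{pmatrix}(\beta+\eta)I & I+O(\eta)\\ -I & I\end{pmatrix}.
\]
In case (b), we fix $\eta$ so small that $C$ is uniformly positive definite. Then the whole matrix is positive definite for small $\tau$, which gives (C3). In case (a), both diagonal blocks of $C$ equal $I$. In either case the Hessians $D^2_{x^\nu}f^\nu$ are positive definite on $\overline B$ for small $\tau$. This gives (C1) and (S1). Each player has a Slater point, whatever the others do: take $a^\nu_j=N+\frac32$, and zero for the additional variable. So the game is convex, and its equilibria are its KKT points.

\emph{Step 2: the limit system.} Divide the equations of (\ref{eq:kkt}) belonging to $z$ and $z'$ by $\tau$. As $\tau\to 0$, the system then converges, in $C^1$ on bounded sets, to
\begin{equation}
\label{eq:limit}
\begin{array}{c}
\Lambda=a,\qquad \sum_\nu a^\nu_j=2\ \mbox{ for all } j,\qquad\Lambda\geq 0,\\[4pt]
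\nabla_{z'}\psi^2+\Lambda^2_1\nabla_{z'}q=0,\qquad \nabla_z\psi^1+\Lambda^1_1\nabla_zq=0.
\end{array}
\end{equation}
The first line says that $\Lambda=a\in\Delta$. In case (a), the second line reduces to $z'=z$ and $h(z,a)=0$. In case (b), it reduces to $z'=c(a)z$ and
\[
(\beta-\beta^*+\eta)z+\eta\, e(z,a)=0.
\]
Since $\beta=\beta^*$ wherever $e\neq 0$, the left-hand side equals $\gamma(a)h(z,a)$. Here $\gamma=\beta-\beta^*+\eta$ is at least $\eta$ on $\Delta$. In case (a) we put $\gamma=1$. Thus (\ref{eq:limit}) turns into (\ref{eq:h}) after regular elimination of $\Lambda$ and $z'$. Its solution set is homeomorphic to $W$, satisfies MFCQ, and lies in the interior of the strategy sets.

\emph{Step 3: there are no other equilibria.} Consider any equilibrium for small $\tau$. We have $\partial f^\nu/\partial a^\nu_j=a^\nu_j+O(\tau)$. If $a^\nu_j=-1$, the player gains by increasing $a^\nu_j$. If $a^\nu_j=N+2$, then $G_j>0$, and the player gains by decreasing it. So these bounds are inactive, and $\Lambda=a+O(\tau)$. From $\sum_\nu a^\nu_j\geq 2$ we get $\sum_\nu\Lambda^\nu_j>0$. Hence $G=0$, and $a$ is within $O(\tau)$ of $\Delta$.

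The KKT condition for $z'$ reads $(1+\mu+\vartheta)z'=(1-\mu)z$ with some $\vartheta\geq 0$. Here $\mu=0$ in case (a) and $\mu=\Lambda^2_1$ in case (b). So $|z'|\leq|z|\leq R$, and the bound on $z'$ is inactive. If $|z|=R$, then $h=z$, and the KKT condition for $z$ reads $(\gamma(a)+\vartheta')z=O(\tau)$ with $\vartheta'\geq 0$. This is impossible for small $\tau$. Since $D_{a^\nu}G=I$, we have verified (S2).

Therefore the equilibria, with their bounded multipliers, are exactly the solutions of (\ref{eq:kkt}) in the interior of the strategy sets. By Step 2 and Lemma \ref{lem:gjr}, for small $\tau$ they form a set homeomorphic to $W$, and (S3) holds. Lemma \ref{lem:crit} gives stability. \qed

\medskip

With two or more shared constraints, all of this topology can be invisible to the normalized Nash equilibria.

\begin{remark}[Uniqueness for all weights]
\label{rem:weights}
Let $m\geq 2$. In the proof above we can choose $\overline O$ disjoint from the diagonal $\{a\in\Delta\mid a_1=\ldots=a_m\}$. At a normalized Nash equilibrium with weights $r$, all columns of $\Lambda$ are multiples of the vector $(1/r^\nu)_\nu$. Hence $a$ is within $O(\tau)$ of the diagonal, uniformly in $r$. There $e$ vanishes, and the KKT condition for $z$ reads $(\gamma(a)+O(\tau))z=0$. It follows that $z=z'=0$ and $\Lambda=a\in\Delta$, so that $a$ is determined by $r$. Thus the games in Theorem \ref{thm:convex} can be chosen to have exactly one normalized Nash equilibrium for \emph{every} $r>0$. \qed
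\end{remark}

\begin{theorem}[Realization of closed manifolds]
\label{thm:closed}
Every closed stably parallelizable $d$-manifold $W$ is homeomorphic to the equilibrium set of a stable game.
\end{theorem}

\proof
We carry out construction (a) with the map $e$ from the closed case of Lemma \ref{lem:eq}. For small $\tau$ the equilibrium set splits into two parts. The first is close to $\{z=0\}$. The second is homeomorphic to $W$ and stays away from $\{z=0\}$. Choose a smooth function $\chi(z)$ which equals $0$ near the first part and $1$ near the second.

Give players $1$ and $2$ further variables $s\in[-1,1]$ and $s'\in[-1,1]$, respectively. Add to their objective functions the terms
\[
(s-s')^2\qquad\mbox{and}\qquad\chi(z)(s')^2-(1-\chi(z))(s-s')^2 .
\]
Player $2$ does not control $z$, so both problems split into the old problem and a scalar one. Where $\chi=0$, player $1$ chooses $s=s'$ and player $2$ moves away from $s$, so no equilibrium is left. Where $\chi=1$, the only equilibrium choice is $s=s'=0$. The new equilibrium set is therefore homeomorphic to $W$. Near it, (\ref{eq:kkt}) merely gains the equations $s=s'$ and $s'=0$. All assumptions of Lemma \ref{lem:crit} remain valid. \qed

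\begin{theorem}[Realization under (C3) and (C4)]
\label{thm:real-euclid}
Every nonempty compact $d$-dimensional submanifold $W\subset\R^d$ is homeomorphic to the equilibrium set of a stable convex game with (C3) and affine constraints.
\end{theorem}

\proof
We identify $\R^d$ with $U$ so that $0$ is an interior point of $W$. Write $W=\{\varphi\geq 0\}$, where $\varphi:U\to\R$ is smooth, has zero as a regular value, and equals $-1$ outside a compact set. Consider the system
\begin{equation}
\label{eq:phi}
\varphi(u)+\delta u^\nu_j\geq 0\quad\mbox{for all }\nu,j.
\end{equation}
Averaging over $\nu$ shows that its solutions lie in $W$. For $\delta=0$ it describes $W$ and satisfies MFCQ. By Lemma \ref{lem:gjr} we can fix $\delta>0$ such that its solution set is homeomorphic to $W$ and satisfies MFCQ. On this set $\varphi>0$, since $\varphi(u)=0$ would force $u\geq 0$ and thus $u=0$.

Player $\nu$ chooses $a^\nu\in[-L,NL]^m$. The shared constraints are $G_j=\sum_\nu a^\nu_j$. Each player always has a Slater point, namely $a^\nu_j=(N-\frac12)L$. Let $u$ be the orthogonal projection of $a$ onto $U$, so that $(u,G)$ are linear coordinates. All players minimize the same function
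\[
f=\frac\delta2|u|^2+\frac{b}{2}|G|^2+\varphi(u)\sum_{j=1}^m\kappa(G_j),\qquad \kappa(t)=\eta\tanh(t/\eta).
\]
Note that $|\kappa|\leq\eta$, $0<\kappa'\leq 1$, $\kappa(0)=0$ and $\kappa'(0)=1$. We fix $\eta>0$ so small that $D^2_uf\succeq\frac\delta2I$ everywhere, and that $\nabla_uf=0$ implies $\varphi(u)>0$. The latter is possible because $\nabla_uf=0$ gives $\delta|u|\leq m\eta\sup|\nabla\varphi|$. Then we fix $b$ so large that $D^2f$ is positive definite everywhere. This yields (C1), (C3) and (S1).

For large $L$ the bounds are inactive at all equilibria. To see this, note that $\partial f/\partial a^\nu_j-\delta u^\nu_j-bG_j$ is bounded independently of $L$. If $G_j=0$, no upper bound is active in column $j$, so $\partial f/\partial a^\nu_j\geq 0$ for all $\nu$. Then the entries of $a_j=u_j$ are bounded from below and have sum zero. If $G_j>0$, the KKT conditions give $\nabla_{a_j}f\cdot a_j\leq 0$, so $\delta|u_j|^2+bG_j^2$ is at most a constant times $|a_j|$. In both cases $|a_j|$ is bounded independently of $L$.

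Thus $\Lambda=\nabla_af$ at every equilibrium. Averaging over $\nu$, we get
\[
\frac1N\sum_\nu\Lambda^\nu_j=bG_j+\varphi(u)\kappa'(G_j).
\]
Hence $G_j>0$ implies $\varphi(u)<0$, whereas $G_j=0$ implies $\varphi(u)\geq 0$. So the shared constraints are either all inactive or all active. In the first case $\nabla_af=0$, and then $\varphi(u)>0$, a contradiction. Consequently, the equilibria are given by $G=0$ and $\Lambda^\nu_j=\varphi(u)+\delta u^\nu_j\geq 0$, i.e. by (\ref{eq:phi}). Conditions (S2) and (S3) follow, and Lemma \ref{lem:crit} applies. \qed

\section{Classification}
\label{sec:class}

We say that a topological space \emph{occurs} in a class of games if it is homotopy equivalent to the equilibrium set of a homotopy stable game from this class.

\begin{theorem}[Classification of equilibrium sets]
\label{thm:main}
Consider games with $N\geq 2$ players, $m\geq 1$ shared constraints and compact strategy sets of arbitrary dimensions. Let $d=(N-1)m$.
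\begin{itemize}
\item[(i)] A space occurs among all such games if and only if it is homotopy equivalent to a compact stably parallelizable $d$-manifold.
\item[(ii)] A space occurs among the convex games if and only if it is homotopy equivalent to a compact stably parallelizable $d$-manifold with nonempty boundary. The same is true for the convex games with (C3), and for the convex games with (C4).
\item[(iii)] A space occurs among the convex games with both (C3) and (C4) if and only if it is homotopy equivalent to a nonempty compact $d$-dimensional submanifold of $\R^d$.
\end{itemize}
In each case, every manifold in the list is homeomorphic to the equilibrium set of a stable game from the respective class.
\end{theorem}

\proof
The equilibrium set of a homotopy stable game is homotopy equivalent to that of each nearby game. Hence necessity follows from Theorem \ref{thm:model} in cases (i) and (ii), and from Theorem \ref{thm:euclid} in case (iii). The realizations are provided by Theorems \ref{thm:convex}, \ref{thm:closed} and \ref{thm:real-euclid}. \qed

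\medskip

By Theorem \ref{thm:generic}, the list in (ii) is also the list of homotopy types of equilibrium sets of generic strongly convex games. Let us make the obstructions explicit for closed manifolds. We denote the dual Stiefel-Whitney classes by $\bar w_i$, see \cite{milnor:1974}.

\begin{corollary}[Immersions and characteristic classes]
\label{cor:immersion}
Let $M$ be a nonempty closed connected manifold of dimension $k\geq 1$.
\begin{itemize}
\item[(a)] If $d>k$ and $M$ immerses in $\R^d$, then $M$ occurs in case (ii). If $M$ embeds in $\R^d$, it occurs in case (iii).
\item[(b)] If $M$ occurs in case (i), then $d\geq k$ and $\bar w_i(M)=0$ for $i>d-k$. If it occurs in case (iii), then $d>k$ and also $\bar w_{d-k}(M)=0$.
\item[(c)] Let $2d\geq 3k+3$. Then $M$ occurs in case (i), or equivalently in case (ii), if and only if it immerses in $\R^d$.
\end{itemize}
\end{corollary}

\proof
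(a) The normal disc bundle of an immersion is a compact parallelizable $d$-manifold with nonempty boundary. For an embedding it can be realized inside $\R^d$.

(b) We use Thom's classical argument, with coefficients modulo $2$. Let $W$ be a compact stably parallelizable $d$-manifold homotopy equivalent to $M$, and identify their cohomology rings. Since $H_k(W)\neq 0$, we have $d\geq k$, and $d>k$ if $W\subset\R^d$. Let $\Theta\in H^{d-k}(W,\partial W)$ be dual to the fundamental class $[M]$. By duality in $M$ and in $W$, the map $y\mapsto y\Theta$ is an isomorphism from $H^*(W)$ onto $H^*(W,\partial W)$. So $\mathrm{Sq}\,\Theta=\zeta\Theta$ for a unique class $\zeta$. The Wu class of $W$ is trivial, and therefore
\[
\langle \mathrm{Sq}(y)\,\zeta,[M]\rangle=\langle\mathrm{Sq}(y\Theta),[W]\rangle=\langle y\Theta,[W]\rangle=\langle y,[M]\rangle\quad\mbox{for all }y.
\]
By Wu's formula, $\bar w(M)$ satisfies the same identity. As $\mathrm{Sq}$ is an automorphism, we get $\zeta=\bar w(M)$. Now $\mathrm{Sq}^i\Theta=0$ for $i>d-k$ gives the first claim. From $\mathrm{Sq}^{d-k}\Theta=\Theta^2$ we see that $\bar w_{d-k}(M)$ is the image of $\Theta$ in $H^{d-k}(W)$. If $W\subset\R^d$, this map factors through $H^{d-k}(\R^d)=0$ by excision.

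(c) One direction is (a). For the other, let $W$ be as in (b). By Haefliger's theorem \cite{haefliger:1961}, for $2d\geq 3k+3$ every $(2k-d+1)$-connected map from $M$ to a $d$-manifold is homotopic to an embedding. Hence $M$ embeds into the interior of $W$. So $TM$ has a stable inverse of rank $d-k\geq 1$, and $M$ immerses in $\R^d$ by \cite{hirsch:1959}. \qed

\begin{example}[Spheres and projective spaces]
\label{ex:projective}
Let $k\geq 2$ be a power of two. Then $\bar w_{k-1}(\R P^k)\neq 0$. By Whitney's theorems, $\R P^k$ immerses in $\R^{2k-1}$ and embeds in $\R^{2k}$, see \cite{milnor:1974}. The sphere $S^k$ is stably parallelizable, but it is not homotopy equivalent to a $k$-manifold with nonempty boundary. Hence these spaces occur if and only if $(N-1)m$ is at least the following number:
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Space & All games & Convex games & Convex with (C3), (C4)\\ \hline
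$S^k$ & $k$ & $k+1$ & $k+1$\\ \hline
$\R P^k$ & $2k-1$ & $2k-1$ & $2k$\\ \hline
\end{tabular}
\end{center}
In particular, the three cases of Theorem \ref{thm:main} are different. With one shared constraint, the dimension count would allow the projective plane for three players. Actually, four players are needed, and five in the last column. \qed
\end{example}

The necessity part of Theorem \ref{thm:main} cannot be strengthened from homotopy equivalence to homeomorphism. The projection which forgets the multipliers can create any polyhedral singularity, and it can do so stably. The following result is a stable counterpart of the universality theorem in \cite{balkenborg:2014}.

\begin{theorem}[Classification of components]
\label{thm:components}
A nonempty space is homeomorphic to a connected component of the equilibrium set of a stable convex game, with some number $m$ of shared constraints, if and only if it is a compact connected polyhedron. Two players suffice.
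\end{theorem}

\proof
Necessity is contained in Theorem \ref{thm:generic}. For the converse, we realize the polyhedron as a subcomplex $\mathcal{K}$ of a simplex $\Sigma\subset\R^{p-1}$, $p\geq 2$, with barycentric coordinates $g_1,\ldots,g_p$. Faces are identified with their vertex sets, and $|\mathcal{K}|$ is the union of the faces in $\mathcal{K}$. We construct a convex game $\Gamma$ such that all nearby games have a component homeomorphic to $|\mathcal{K}|$. By Theorem \ref{thm:generic}, some of these games are convex and stable.

\emph{Step 1: vector fields.} For $\sigma\in\mathcal{K}$ put $\varphi_\sigma=\sum_{i\notin\sigma}g_i$. Choose a smooth function $\chi_\sigma$ with values in $[0,1]$, which equals $1$ on $\sigma$ and $0$ where $\varphi_\sigma\geq\frac1{2p}$. For each pair $j=(\sigma,i)$ with $\sigma\in\mathcal{K}$ and $1\leq i\leq p$ we define
\[
\ell_j=-\chi_\sigma\nabla\varphi_\sigma-(1-\chi_\sigma)\sum_{\sigma'\in\mathcal{K}}\chi_{\sigma'}\nabla\varphi_{\sigma'}+\frac1{4p}\nabla g_i .
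\]
Let $z\in|\mathcal{K}|$ lie in a closed face $\sigma$ of $\Sigma$. We claim:
\begin{itemize}
\item[(V1)] if $\sigma\in\mathcal{K}$, only $\xi=0$ satisfies $\ell_j(z)\cdot\xi\geq 0$ for all $j$ and $\nabla g_i\cdot\xi\geq 0$ for all $i\notin\sigma$;
\item[(V2)] if $\sigma\notin\mathcal{K}$, some $\xi$ satisfies all these inequalities strictly.
\end{itemize}
In (V1), the indices $j=(\sigma,i)$ give $\frac1{4p}\nabla g_i\cdot\xi\geq\nabla\varphi_\sigma\cdot\xi\geq 0$ for all $i$. Since $\sum_i\nabla g_i=0$, it follows that $\xi=0$. In (V2), let $\hat\sigma$ be the barycenter of $\sigma$, and put $\xi=z-\hat\sigma$. No $\sigma'\in\mathcal{K}$ contains $\sigma$, so $\varphi_{\sigma'}(\hat\sigma)\geq\frac1p$. Hence $-\nabla\varphi_{\sigma'}\cdot\xi\geq\frac1{2p}$ whenever $\chi_{\sigma'}(z)>0$. Together with $\sum_{\sigma'}\chi_{\sigma'}(z)\geq 1$ and $|\nabla g_i\cdot\xi|\leq 1$, this gives $\ell_j(z)\cdot\xi\geq\frac1{4p}$ for all $j$. Moreover, $\nabla g_i\cdot\xi=0$ for $i\notin\sigma$. It remains to add a small multiple of the vector from $z$ to the barycenter of $\Sigma$.

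\emph{Step 2: the game.} Number the pairs $j$ by $1,\ldots,m$. Player $1$ chooses $z$ subject to $g_i(z)\geq 0$ for all $i$. Player $2$ chooses $(y,w)$ from a large ball, where $y_j\in\R$ and $w_j\in\R^{p-1}$. We put
\[
f^1=\frac12|z-w_1|^2,\qquad f^2=\sum_{j=1}^m\Big(\frac12|w_j-z-2\ell_j(z)|^2-y_j\Big),
\]
\[
G_j=-y_j-\frac12|z-w_j|^2,\quad j=1,\ldots,m.
\]
This game is convex. The unique best response of player $2$ is given by $w_j=z+\ell_j(z)$ and $G=0$. There the gradients of the active constraints of player $2$ are linearly independent, all their multipliers equal one, and the second-order sufficient condition holds. Hence, in nearby games, the best response is still unique, depends continuously on $z$ and on the game, and makes all shared constraints active. This follows from the first paragraph of the proof of Lemma \ref{lem:crit} and the implicit function theorem. At the unperturbed best response we have
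\[
\nabla_zG_j=\ell_j(z),\qquad\nabla_zf^1=-\ell_1(z).
\]

\emph{Step 3: nearby games.} For perturbed constraints $\widetilde g_i$, the map $z\mapsto\widetilde g(z)/\sum_i\widetilde g_i(z)$ is $C^1$-close to the barycentric coordinates. It identifies the perturbed strategy set of player $1$ with $\Sigma$ and preserves the active constraints. So it makes sense to speak of perturbed faces, and those from $\mathcal{K}$ form a copy of $|\mathcal{K}|$.

Let $\Gamma_l\to\Gamma$, and let $z_l\to z\in|\mathcal{K}|$ lie in the relative interior of the perturbed face $\sigma$. Let $x_l$ consist of $z_l$ and the best response of player $2$. We show that, for large $l$, $x_l$ is an equilibrium if and only if $\sigma\in\mathcal{K}$.

If $\sigma\notin\mathcal{K}$, the direction from (V2) strictly increases all active constraints of player $1$ and strictly decreases $f^1$. So $x_l$ is not an equilibrium.

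Let $\sigma\in\mathcal{K}$, and suppose that player $1$ has a feasible point $z'_l\neq z_l$ for infinitely many $l$. The unperturbed constraints are concave. Hence each constraint $C_l$ of player $1$ which is active at $z_l$ satisfies
\[
0\leq C_l(z'_l)\leq\nabla C_l(z_l)\cdot(z'_l-z_l)+o(1)|z'_l-z_l|^2 .
\]
Any cluster point of $(z'_l-z_l)/|z'_l-z_l|$ then contradicts (V1). So $z_l$ is the only feasible point of player $1$, and $x_l$ is an equilibrium.

By compactness, there is a fixed neighborhood of $|\mathcal{K}|$ with the following property. In all games near $\Gamma$, the equilibria with $z$ in this neighborhood form the graph of the best response of player $2$ over the perturbed copy of $|\mathcal{K}|$. This graph is compact, connected and relatively open in the equilibrium set. It is thus a component homeomorphic to $|\mathcal{K}|$. \qed

\begin{remark}[Role of individual degeneracy]
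On the component just constructed, the gradients of the active constraints with respect to all variables are linearly independent. This is the condition GNEP-LICQ of \cite{shikhman:2022}. Yet the feasible set of player $1$ is a single point there. Example 3.3 in \cite{shikhman:2022} exhibits such a stable individual degeneracy at one equilibrium. Theorem \ref{thm:components} shows that it can fill a component of any polyhedral shape, while Theorem \ref{thm:main} bounds from below the number of shared constraints needed for this. \qed
\end{remark}

\end{document}
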